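# A Sharp Energy Threshold for Strictly Constrained Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservation of energy confines the samples of a generative model to a sphere. Split augmented Langevin sampling is applied to this non-convex constraint, but its convergence analysis assumes a convex constraint set and an $\alpha$-convex, $\beta$-smooth potential. We keep the assumption on the potential and determine how far efficient sampling extends to the sphere $\|x\|^2=E$ in $\mathbb R^d$. At total variation error $1/4$, the worst-case number of value and gradient queries is polynomial in $d$ if and only if
$$(\beta-\alpha)E\le d+O(\sqrt{d\log d}).$$
Beyond this window, its logarithm is of order $d\min\{(\gamma-1)^2,\log\gamma\}$, where $\gamma=(\beta-\alpha)E/d$. The lower bound holds for all randomized algorithms. Near the threshold, it comes from the condensation of excess energy into a small subspace. For even potentials and fixed $\alpha,\beta$ and $\gamma>1$, the split relaxation has its own threshold: a fixed coupling $\rho$ gives polynomial cost if $\rho\le\alpha/(\sqrt\gamma-1)$, and exponential cost otherwise. For fixed $\gamma>1$, the strict problem remains hard given a diffusion denoiser with inverse-polynomial error. It is also hard for explicitly given potentials, unless $\mathrm{NP}=\mathrm{RP}$.

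## 1 Introduction

Generative models of physical systems are expected to respect conservation laws, whose values are often known only at sampling time. One then has to condition a fixed distribution on a constraint set, using its score and the geometry of the set. The standard example is a prescribed energy. The constraint set is a sphere, which is smooth and connected and has a closed-form projection.

Blanke, Qu, Shamekh and Gentine (2025) propose Constrained Alternated Split Augmented Langevin (CASAL) for such tasks. It couples a Langevin variable to a projected variable through a quadratic penalty of strength $\rho$. They state a mixing rate for convex constraint sets and $\alpha$-convex, $\beta$-smooth potentials. Their field generation and data assimilation experiments, however, impose a fixed energy, which is not a convex constraint.

This leaves two questions. Can a polynomial guarantee be extended to the sphere, for CASAL or any other sampler, if the potential remains strongly convex? And how large can the coupling be before the relaxed problem itself becomes intractable?

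**Contributions.** We answer both questions in the worst case over $\alpha$-convex, $\beta$-smooth potentials.

1. Strictly constrained sampling has a sharp threshold at $E=d/(\beta-\alpha)$. We determine the logarithm of its query complexity at all energies, up to universal factors and an additive $O(\log d)$ (Theorem 4.4).
2. Above this energy, the relaxed target of CASAL has a sharp threshold in $\rho$ on even potentials (Corollary 4.5).
3. Above the threshold, the strict problem stays hard with approximate diffusion denoisers (Proposition 5.1). It also stays hard with explicit potentials, unless $\mathrm{NP}=\mathrm{RP}$ (Proposition 5.2).

The closest query lower bounds for non-log-concave sampling need a product of smoothness and squared radius to exceed $d$ by a large factor (Chak, 2024; He and Zhang, 2025). Ours is superpolynomial as soon as the relative excess over the threshold is much larger than $\sqrt{(\log d)/d}$. Our algorithm shows that this range is optimal.

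## 2 Problem formulation of energy-constrained sampling

Throughout, $d\ge3$ and $0<\alpha<\beta$. The letters $c,C$ denote positive universal constants, and $\sigma$ is the uniform probability measure on the sphere under consideration.

**Constrained target distribution.** Let $\mathcal F$ be the class of differentiable $f:\mathbb R^d\to\mathbb R$ such that $f-\frac\alpha2\|\cdot\|^2$ and $\frac\beta2\|\cdot\|^2-f$ are convex. For $E>0$, let
$$\mathcal C=\{x:\|x\|^2=E\},\qquad \gamma=\frac{(\beta-\alpha)E}{d}.$$
Conditioning $p\propto e^{-f}$ on its energy gives $p_{\mathcal C}\propto e^{-f}\sigma$ on $\mathcal C$.

**Relaxed target distribution.** The split problem of Blanke et al. (2025) is posed over joint laws $q$ of $(x,z)\in\mathbb R^d\times\mathcal C$:
$$\text{minimize}\quad D(q^x\|p)+\frac\rho2\,\mathbb E_q\|x-z\|^2\qquad\text{subject to}\quad\mathbb E_q[x-z]=0. \tag{P}$$
Here $D$ is the Kullback–Leibler divergence. Let $P_{\mathcal C}$ and $d_{\mathcal C}$ be the projection onto $\mathcal C$ and the distance to $\mathcal C$. Without the mean constraint, the Gibbs variational principle gives the unique minimizer
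$$q^x(x)\propto\exp\Big(-f(x)-\frac\rho2d_{\mathcal C}^2(x)\Big),\qquad z=P_{\mathcal C}(x). \tag{2.1}$$
We write $\pi_\rho$ for this law of $z$, and set $\pi_\infty=p_{\mathcal C}$.

If $f$ is even, (2.1) satisfies the mean constraint by symmetry, so it solves (P). In general, a rescaled Lagrange multiplier $\mu$ changes the law of $z$ by replacing $f$ with $f(\cdot-\mu)\in\mathcal F$. Our upper bound therefore also covers any given multiplier.

**Normalization.** Define
$$g(x)=f\Big(\frac{x}{\sqrt{\beta-\alpha}}\Big)-\frac{\alpha\|x\|^2}{2(\beta-\alpha)},\qquad \omega=\frac{\alpha+\rho}{\beta-\alpha},\qquad R=\frac{\rho}{\alpha+\rho}\sqrt{\gamma d}.$$
As $f$ ranges over $\mathcal F$, the function $g$ ranges over all convex functions with $1$-Lipschitz gradient. By completing the square, sampling $\pi_\rho$ is equivalent to sampling $Rx/\|x\|$, where $x$ has density
$$m(x)\propto\exp\Big(-g(x)-\frac\omega2(\|x\|-R)^2\Big). \tag{2.2}$$
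For $\rho=\infty$, we set $\omega=\infty$ and $R=\sqrt{\gamma d}$, and take $m\propto e^{-g}\sigma$ on the sphere of radius $R$.

Our bounds are expressed through
$$\Lambda=\frac{\omega}{\omega+2}(R-\sqrt d)_+^2,\qquad \Lambda'=\frac{\omega}{\omega+2}\min\{(R-\sqrt d)_+^2,\ d\}, \tag{2.3}$$
where $\omega/(\omega+2)=1$ if $\omega=\infty$. The two quantities are equal when $R\le2\sqrt d$.

**Objective.** An algorithm knows $d,\alpha,\beta,E,\rho$. It may adaptively query $(f(x),\nabla f(x))$ at any point of $\mathbb R^d$. Randomness, projections and all other computations are free. Let $Q$ be the smallest query budget with which some algorithm samples $p_{\mathcal C}$ within total variation $1/4$ for every $f\in\mathcal F$. This model includes projected Langevin, penalty methods, and CASAL with any schedule.

**Example 2.1 [Curvature condition].** Suppose that $f$ is $C^2$ and $\nabla f(0)=0$. The Riemannian Hessian of $f$ on $\mathcal C$ is at least $\alpha-\langle x,\nabla f(x)\rangle/E\ge\alpha-\beta$. The Ricci curvature is $(d-2)/E$. The criterion of Bakry and Émery (1985) thus gives a log-Sobolev inequality when $(\beta-\alpha)E<d-2$. We will see that, to leading order, this classical condition is also necessary for an efficient algorithm over $\mathcal F$.

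## 3 Tilted rejection for strictly constrained sampling

### 3.1 Log-concave proposals

For $0<s<\omega<\infty$, define
$$\nu_s(x)\propto e^{-g(x)-s\|x\|^2/2},\qquad R_s=\frac{\omega R}{\omega-s},\qquad A_s(x)=\exp\Big(-\frac{\omega-s}{2}(\|x\|-R_s)^2\Big).$$
The measure $\nu_s$ is strongly log-concave, and $A_s\nu_s\propto m$. Accepting a draw from $\nu_s$ with probability $A_s$ therefore gives an exact sample of $m$, whatever the value of $s$.

Increasing $s$ lowers the energy of the proposal. Decreasing $s$ raises it, but log-concavity may fail once $s<0$. As $s$ approaches zero, smoothness guarantees a typical squared norm of at least about $d$. This is the origin of the threshold.

### 3.2 Tilted rejection sampling

Set $b=\|\nabla g(0)\|$ and $B=d+R+R^{-1}+\omega+\omega^{-1}+b$.

> **Algorithm 1: Tilted rejection sampling**
>
> **Input:** oracle for $g$, parameters $R$ and $\omega<\infty$, number of trials $N$.
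>
> Repeat at most $N$ times:
> 1. Draw $s$ uniformly in $(B^{-2},\omega)$.
> 2. Draw $x$ from $\nu_s$ with a high-accuracy log-concave sampler.
> 3. With probability $A_s(x)$, return $x$ and $z=Rx/\|x\|$.
>
> If no trial succeeds, return an arbitrary point of the sphere.

For the strict constraint, we use a polynomially large $\omega$. One additional rejection step then removes the relaxation bias exactly.

**Proposition 3.1 [Upper bound].** *For every $f\in\mathcal F$ and $\delta\in(0,1/2)$, one can sample $\pi_\rho$ within total variation $\delta$ using at most*
$$B^C\,e^{\Lambda}\log^C(2/\delta)\quad\text{queries if }\rho<\infty,$$
$$(d+R)^C\,e^{\Lambda}\log^C(2/\delta)\quad\text{queries if }\rho=\infty.$$
*The output always lies in $\mathcal C$.*

The second bound needs no warm start and no information on the minimizer of $f$.

## 4 Non-asymptotic complexity analysis

We now show that, for $R\le2\sqrt d$, the exponent $\Lambda$ is optimal up to a universal factor. All proofs are in Appendix A.

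### 4.1 Condensation of the excess energy

Assume $R>\sqrt d$, and set
$$\eta=\min\{R/\sqrt d-1,\ 1\},\qquad a=\frac\eta4\min\{\omega,1\}.$$
Write $x=(y,w)\in\mathbb R^k\times\mathbb R^{d-k}$, with $2\le k<d$. Call $h:\mathbb R^k\to[0,\infty)$ *admissible* if $h(ty)=t^2h(y)$ for all real $t$ and $\nabla h$ is $1$-Lipschitz. Define
$$g_h(y,w)=\frac12\|w\|^2+a\Big(\frac12\|y\|^2-h(y)\Big). \tag{4.1}$$
This function is even and convex. Since $a\le1/4$, its gradient is $1$-Lipschitz.

Under the constraint, the stiff coordinates $w$ hold a mean squared norm of at most $d/(1-a)$ when $h=0$. The remaining energy must go to the soft coordinates $y$, however few they are. It then acts as an inverse temperature for the direction of $y$.

**Proposition 4.1 [Condensation].** *Let $h$ be admissible, let $(y,w)\sim m$ with $g=g_h$, and put $\theta=y/\|y\|$. For $0\le t\le t'$ with $\sigma\{h\ge t'\}>0$,*
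$$\mathbb P\big(h(\theta)\le t\big)\le\frac{\exp\big(-(t'-t)\Lambda'/5\big)}{\sigma\{h\ge t'\}},$$
*where $\sigma$ is uniform on $S^{k-1}$.*

The numerator does not depend on $k$. For a cap of fixed radius, the denominator is $e^{-O(k)}$. A constrained sampler must therefore approximately maximize an arbitrary admissible function on a sphere of dimension proportional to $\Lambda'$.

### 4.2 Lower bounds and sharp thresholds

**Proposition 4.2 [Lower bound].** *Let $\rho\in(0,\infty]$. Suppose that an algorithm with budget $T$ samples $\pi_\rho$ within total variation $1/4$ for every even $f\in\mathcal F$. Then*
$$T+1\ge\tfrac25\,e^{\Lambda'/2240}.$$

Even potentials have their minimizer at the origin and need no multiplier in (P). Knowing either one therefore does not help.

Far above the threshold, covering and packing arguments in the style of He and Zhang (2025) suffice.

**Proposition 4.3 [Large energies].** *For $\gamma\ge4$,*
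$$\Big(\frac{\gamma}{32\log\gamma}\Big)^{(d-1)/2}\le Q+1\le\Big(\frac{C\gamma}{\log\gamma}\Big)^{d/2}.$$

Together, these bounds give our main result.

**Theorem 4.4 [Energy threshold].** *Let $\Psi=d\min\{(\gamma-1)^2,\log\gamma\}$ for $\gamma>1$, and $\Psi=0$ otherwise. For all $d\ge3$, $0<\alpha<\beta$ and $E>0$,*
$$c\,\Psi-C\le\log(1+Q)\le C\,\Psi+C\log d.$$
*In particular, along any sequence of parameters with $d\to\infty$,*
$$Q\le d^{O(1)}\quad\Longleftrightarrow\quad(\beta-\alpha)E\le d+O(\sqrt{d\log d}).$$

Splitting reduces the effective radius by the factor $\rho/(\alpha+\rho)$. This determines how far the coupling can be increased.

**Corollary 4.5 [Critical coupling].** *Fix $\alpha,\beta$, $\gamma>1$ and $\rho\in(0,\infty)$. Let $E=\gamma d/(\beta-\alpha)$ and $d\to\infty$, and set*
$$\rho_c=\frac{\alpha}{\sqrt\gamma-1}.$$
*Over even $f\in\mathcal F$, sampling the $z$-marginal of the solution of (P) within total variation $1/4$ has query complexity at most $d^{O(1)}$ if $\rho\le\rho_c$. The query complexity is $e^{\Theta(d)}$ if $\rho>\rho_c$.*

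Thus, for $\rho>\rho_c$, no implementation of the split scheme with first-order queries has a mixing guarantee over $\mathcal F$ that is polynomial in $d$.

## 5 Application to physically constrained generative modeling

### 5.1 Conservation of mass and energy

The Burgers experiment of Blanke et al. (2025) imposes both $\|x\|^2=E$ and $\sum_i x_i=M$. For $E>M^2/d$, this set is a sphere of squared radius $E-M^2/d$ in an affine hyperplane.

Restriction to the hyperplane preserves $\alpha$-convexity and $\beta$-smoothness. Conversely, any such potential on the hyperplane extends to $\mathcal F$ by adding $\alpha t^2/2$ in the normal coordinate $t$. Both reductions preserve the number of queries. For $d\ge4$, Theorem 4.4 therefore applies in dimension $d-1$, and the threshold is
$$(\beta-\alpha)\Big(E-\frac{M^2}{d}\Big)=d-1.$$

### 5.2 Pre-trained diffusion models

A diffusion model provides non-local information through the denoiser
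$$\mathsf D(\xi,\tau)=\mathbb E[x\mid x+\tau n=\xi],\qquad x\sim p,\quad n\sim\mathcal N(0,I_d).$$
Call $\widehat{\mathsf D}$ *$\zeta$-accurate* if, for all $\xi$ and all $\tau>0$,
$$\|\widehat{\mathsf D}(\xi,\tau)-\mathsf D(\xi,\tau)\|\le\zeta\,(\|\xi\|^2+d/\alpha)^{1/2}.$$
This requires accuracy everywhere, including far from the training distribution.

**Proposition 5.1 [Approximate denoisers].** *Let $\zeta\in(0,1]$ and $\rho\in(0,\infty]$. Suppose that an algorithm makes at most $T$ queries in total to $(f,\nabla f)$ and $\widehat{\mathsf D}$. If it samples $\pi_\rho$ within total variation $1/4$ for every even $f\in\mathcal F$ and every $\zeta$-accurate denoiser, then*
$$T+1\ge\frac{\zeta^2}{8}\,e^{\Lambda'/2240}.$$

For $\rho=\infty$ and fixed $\gamma>1$, a polynomial budget thus requires exponentially small $\zeta$. We make no claim about exact denoisers.

### 5.3 Explicit potentials

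For a graph $G$ on $k$ vertices, define
$$P_G(y)=\sum_{\{i,j\}\in G}y_i^2y_j^2,\qquad h_G(y)=\frac{P_G(y)}{17\|y\|^2},\qquad h_G(0)=0.$$
The function $h_G$ is admissible (Appendix A.8). Let $f_G\in\mathcal F$ be the potential corresponding to $g_{h_G}$.

**Proposition 5.2 [Computational hardness].** *Fix rational $0<\alpha<\beta$ and $\lambda\in(0,1/2]$. Let $E_d$ be rational numbers, computable in time polynomial in $d$, with*
$$(\beta-\alpha)E_d\ge d+d^{1/2+\lambda}.$$
*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm does the following. Given $G$, $d>k$ and $\epsilon>0$, it runs in time polynomial in $d$ and $1/\epsilon$. Its rational output $\hat z$ can be coupled to $z\sim p_{\mathcal C}$, for the potential $f_G$ and energy $E_d$, so that $\mathbb P(\|\hat z-z\|>\epsilon)\le1/4$.*

## 6 Related work

**Non-convex constraints.** We take the problem and the relaxation (P) from Blanke et al. (2025), but do not use their convergence results. Jeon et al. (2025) analyze a landing dynamics under a log-Sobolev assumption. Ni et al. (2026) obtain dimension-explicit bounds for projected Langevin dynamics under additional geometric and drift conditions. These results, like Example 2.1, give sufficient conditions. To our knowledge, the exact threshold for a strongly log-concave distribution conditioned on its energy was not known.

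**Query lower bounds.** Hiding a mode is a standard technique (Ge et al., 2018), and our Lemma A.1 is the usual indistinguishability argument. For potentials that are strongly convex outside a ball, Chak (2024) obtains polynomial and exponential regimes at radii of order $\sqrt d$. The two regimes are separated by constants and powers of the condition number. He and Zhang (2025) bound the complexity in terms of smoothness and second moment, and their explicit lower bound is exponential once the relevant ratio exceeds a large constant. The step that reaches the exact threshold here is Proposition 4.1, which lets us hide the mode in dimension of order $(\gamma-1)^2d$.

**Phase transitions.** Condensation under a spherical constraint goes back to Berlin and Kac (1952). Tilting followed by rejection is also classical, for example in Boltzmann sampling (Duchon et al., 2004). Our threshold resembles the spectral threshold for Ising models, above which Galanis et al. (2024) prove hardness. Ju et al. (2026) find an exponent quadratic in the distance to criticality for Glauber dynamics in the hard-core model. Our query bounds are unconditional and apply to all algorithms.

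**Conditioning diffusion models.** Gupta et al. (2024) and Moitra et al. (2026) prove computational hardness of posterior sampling and of quadratic tilting for general priors. Here the prior is strongly log-concave, with any prescribed bound $\beta/\alpha>1$ on its condition number.

## 7 Conclusion

For $\alpha$-convex, $\beta$-smooth potentials, polynomial sampling guarantees extend to the energy sphere up to $E=d/(\beta-\alpha)$, and through a window of relative width $\sqrt{(\log d)/d}$. They extend no further. At a fixed factor above the threshold, splitting preserves tractability on even potentials exactly up to an explicit coupling.

These are worst-case statements, and we have not optimized the constants or the polynomial factors. Near the threshold, the coefficient of $\Lambda$ in the optimal exponent lies between $1/2240$ and $1$. Determining it remains open.

## Appendix A. Proofs

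We work in the normalization (2.2).

### A.1 Standard facts

**(F1) Log-concave sampling.** Let $U$ be $s$-convex and $s'$-smooth, with minimizer within distance $r$ of the origin. The density proportional to $e^{-U}$ can be sampled within total variation $\delta$ with a number of queries polynomial in $d$, $s'/s$, $\log(2+s'r^2)$ and $\log(2/\delta)$. One uses gradient descent followed by the Metropolis-adjusted Langevin algorithm (Dwivedi et al., 2019).

**(F2) Functional inequalities.** If $\nu$ is $s$-strongly log-concave, then
$$\operatorname{Var}_\nu\phi\le s^{-1}\mathbb E_\nu\|\nabla\phi\|^2,\qquad W_2^2(\nu',\nu)\le s^{-2}\,\mathbb E_{\nu'}\Big\|\nabla\log\frac{d\nu'}{d\nu}\Big\|^2.$$
The second inequality combines the log-Sobolev and Talagrand inequalities (Bakry and Émery, 1985; Otto and Villani, 2000).

**(F3) Caps.** The sphere $S^{n-1}$ has a $t$-net of size at most $(1+2/t)^n$. Hence a cap of Euclidean radius $t$ has measure at least $(1+2/t)^{-n}$. For a unit vector $u$ and $0\le t<1$,
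$$\sigma\{\theta:\langle u,\theta\rangle>t\}\le\tfrac12(1-t^2)^{(n-1)/2}.$$
To see this, write the area of the cap as $\int_{\|v\|^2<1-t^2}(1-\|v\|^2)^{-1/2}dv$ and rescale $v$ to the unit ball.

**(F4) Monotone reweighting.** Reweighting a law on the real line by a nondecreasing function increases it stochastically. A nonincreasing weight decreases it.

### A.2 Proof of Proposition 3.1

Steps 1–4 treat $\omega<\infty$. Put $s_0=B^{-2}$, so that $s_0\le\omega/2$.

**Step 1: the radius of the proposal.** The function $\tilde g=\frac12\|\cdot\|^2-g$ is convex. Hence $r\mapsto\int e^{\tilde g(r\theta)}d\sigma(\theta)$ is convex and even, and thus nondecreasing for $r\ge0$. Since $\nu_s\propto e^{\tilde g}e^{-(1+s)\|x\|^2/2}$, (F4) gives
$$\nu_s(\|x\|\ge r)\ge\mathbb P(\chi_d\ge\sqrt{1+s}\,r), \tag{A.1}$$
where $\chi_d$ is the norm of a standard Gaussian vector.

Let $\varphi$ be the density of $\chi_d$. Stirling's formula gives $\varphi(\sqrt d)\ge c$. The function $\log(r\varphi(r))$ has zero derivative at $\sqrt d$, and second derivative at least $-2$ for $r\ge\sqrt d$. Integrating the resulting lower bound on $\varphi$ over $[t,t+1/t]$ yields
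$$\mathbb P(\chi_d\ge t)\ge c\,t^{-2}e^{-(t-\sqrt d)^2},\qquad t\ge\sqrt d. \tag{A.2}$$

Integration by parts and monotonicity of $\nabla g$ give
$$d=\mathbb E_{\nu_s}\langle x,\nabla g(x)+sx\rangle\ge\mathbb E_{\nu_s}\big[s\|x\|^2-b\|x\|\big]\ge\frac s2\,\mathbb E_{\nu_s}\|x\|^2-\frac{b^2}{2s}.$$
Consequently,
$$\mathbb E_{\nu_s}\|x\|^2\le2B^6\qquad\text{for }s\ge s_0. \tag{A.3}$$

**Step 2: a good tilt exists.** Let $\Gamma(s)=\mathbb E_{\nu_s}A_s$ be the acceptance probability. The function $s\mapsto\nu_s(\|x\|\le R_s)$ is continuous. By (A.3), it tends to $1$ as $s\uparrow\omega$. Let $s_*$ be the least $s\ge s_0$ at which it is at least $1/2$. Write
$$R_*=R_{s_*},\qquad S(r)=\nu_{s_*}(\|x\|\ge r).$$
If $s_*>s_0$, then $S(R_*)=1/2$, and Markov's inequality gives $R_*\le2B^3$. If $s_*=s_0$, then $R_*\le2R\le2B^3$ as well.

Apply (F2) to $\phi=\min\{1,B(\|x\|-R_*)_+\}$. Since $\operatorname{Var}\phi\ge\mathbb P(\phi=0)\,\mathbb P(\phi=1)$, we get
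$$\tfrac12S(R_*+1/B)\le B^4\,\nu_{s_*}(R_*\le\|x\|\le R_*+1/B).$$
For $0\le r\le R_*$, the shell $r\le\|x\|\le R_*+1/B$ therefore has mass at least $S(r)/(3B^4)$. Bounding $A_{s_*}$ on this shell, and using $\omega\le B^2$, gives
$$\Gamma(s_*)\ge cB^{-4}S(r)\,e^{-\omega(R_*-r)^2/2}. \tag{A.4}$$

If $s_*>s_0$, take $r=R_*$ to obtain $\Gamma(s_*)\ge cB^{-4}$.

If $s_*=s_0$, take $r=R-\frac2{\omega+2}(R-\sqrt d)_+$. Then
$$(r-\sqrt d)_+^2+\frac\omega2(R-r)^2=\Lambda.$$
We have $0\le R_*-R\le2Rs_0/\omega$ and $R^2s_0\le1$. It follows that
$$\frac\omega2(R_*-r)^2\le\frac\omega2(R-r)^2+3,\qquad(\sqrt{1+s_0}\,r-\sqrt d)_+^2\le(r-\sqrt d)_+^2+2.$$
Now combine (A.1), (A.4), and (A.2) at $t=\max\{\sqrt d,\sqrt{1+s_0}\,r\}\le2B$. In both cases, we conclude that
$$\Gamma(s_*)\ge cB^{-6}e^{-\Lambda}.$$

**Step 3: a random tilt suffices.** Expanding the square in $A_s$ shows that, up to a factor independent of $s$,
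$$\Gamma(s)\propto\frac{\exp\big(-\omega^2R^2/(2(\omega-s))\big)}{\int e^{-g(x)-s\|x\|^2/2}\,dx}.$$
The denominator decreases with $s$, so $(\log\Gamma)'(s)\ge-R_s^2/2$.

Also, $\omega-s_*=\omega R/R_*\ge1/(2B^5)$. The interval $[s_*,s_*+B^{-6}/4]$ thus lies in $[s_0,\omega)$, and $R_s\le4B^3$ on it. Hence $\Gamma(s)\ge e^{-2}\Gamma(s_*)$ throughout this interval. Since $\omega\le B$, a trial with an exact proposal succeeds with probability at least $cB^{-13}e^{-\Lambda}$.

**Step 4: cost.** With exact proposals, an accepted point has law $m$. Take
$$N=\big\lceil c^{-1}B^{13}e^\Lambda\log(2/\delta)\big\rceil.$$
All trials then fail with probability at most $\delta/2$.

Generate each proposal within total variation $\delta/(2N)$. By coupling, this adds an error of at most $\delta/2$. The potential of $\nu_s$ has condition number at most $2B^2$, and its minimizer has norm at most $b/s\le B^3$. Since $\Lambda\le B^2$, (F1) bounds the cost of each proposal by $B^C\log^C(2/\delta)$. This proves the claim for finite $\rho$.

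**Step 5: the strict constraint, main case.** Let $\rho=\infty$ and $B_0=d+R$. Suppose that $R>1$ and $b<4B_0^2$. Put $K=6B_0^2$, so that $K\ge\max\{d,b+R+1\}$. Consider (2.2) with the same $R$ and the auxiliary value $\omega=8K^3$.

The log-density $\ell$ of $r=\|x\|$ satisfies
$$\ell'(r)=\frac{d-1}{r}+\psi'(r)-\omega(r-R),\qquad\psi(r)=\log\int e^{-g(r\theta)}d\sigma(\theta),$$
and $|\psi'(r)|\le b+r$. Let $v^2=\mathbb E(r-R)^2$. The identity $\mathbb E[(r-R)\ell'(r)]=-1$ gives
$$\omega v^2\le d+(b+R)v+v^2\le K+Kv+v^2.$$
If $v>1/(2K)$, this would imply $\omega<7K^3$. Thus $v\le1/(2K)$, and $|r-R|\le1/K$ with probability at least $3/4$.

Add the following test to each accepted trial. Reject if $|r-R|>1/K$. Otherwise, accept $z=Rx/\|x\|$ with probability $e^{g(x)-g(z)-1}$. This number lies in $[e^{-2},1]$, because $|g(x)-g(z)|\le(b+R+1)/K\le1$.

In polar coordinates, the accepted density is $e^{-g(R\theta)}$ times a function of $r$. Hence $z$ has exactly the constrained law. The success probability of a trial decreases by only a constant factor. Moreover, $B\le B_0^C$, and the auxiliary value of $\Lambda$ is at most $(R-\sqrt d)_+^2$. Step 4 gives the stated bound.

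**Step 6: the strict constraint, remaining cases.** Let $x_0=-R\nabla g(0)/b$, or any point of the sphere if $b=0$. Put $v=\nabla g(x_0)$. Propose $x$ from the law proportional to $e^{-\langle v,x\rangle}\sigma$ on the sphere. Accept it with probability
$$\exp\big(-g(x)+g(x_0)+\langle v,x-x_0\rangle\big)\in\big[e^{-\|x-x_0\|^2/2},\,1\big].$$
An accepted point has the constrained law. If $R\le1$, the acceptance probability is at least $e^{-2}$.

Suppose instead that $b\ge4B_0^2$. Then $\|v\|\ge b-R\ge b/2$. The mode $x_1=-Rv/\|v\|$ of the proposal satisfies $\|x_1-x_0\|\le2R^2/b\le1/2$. The variable $t=\|x-x_1\|^2/(2R^2)$ has density proportional to
$$e^{-R\|v\|t}\,t^{(d-3)/2}\,(2-t)^{(d-3)/2}\,\mathbf 1_{0<t<2}.$$
Comparing with a Gamma law through (F4) gives $\mathbb E\|x-x_1\|^2\le(d-1)R/\|v\|\le1/2$. Thus $\mathbb E\|x-x_0\|^2\le2$. By Jensen's inequality, the acceptance probability is at least $e^{-1}$.

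In both cases, $O(\log(2/\delta))$ queries suffice. ∎

### A.3 Proof of Proposition 4.1

Let $\mathbb E_0$ denote expectation under $m$ for $h=0$. We first prove that
$$a\,\mathbb E_0\|y\|^2\ge\Lambda'/5. \tag{A.5}$$

Given $\|x\|=r$, the vector $w$ has density proportional to
$$e^{-(1-a)\|w\|^2/2}\,(r^2-\|w\|^2)^{(k-2)/2}\,\mathbf 1_{\|w\|<r}.$$
Since $k\ge2$, this is a Gaussian density times a nonincreasing function of $\|w\|$. By (F4),
$$\mathbb E_0\big[\|w\|^2\mid r\big]\le\frac{d-k}{1-a}\le\Big(1+\frac\eta3\Big)d. \tag{A.6}$$

If $\omega<\infty$, the log-density $\ell$ of $r$ therefore satisfies
$$\ell'(r)=\frac{d-1}r-ar-\frac{1-a}{r}\,\mathbb E_0\big[\|w\|^2\mid r\big]-\omega(r-R)\ge\omega R-(\omega+a)r.$$
Since $\mathbb E_0\ell'(r)=0$ and $a/\omega\le\eta/4$, we obtain
$$\mathbb E_0\,r\ge\frac{\omega R}{\omega+a}\ge\frac{1+\eta}{1+\eta/4}\sqrt d\ge\Big(1+\frac{3\eta}5\Big)\sqrt d.$$
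The final bound also holds for $\omega=\infty$, where $r=R$.

Squaring it and subtracting (A.6) gives $\mathbb E_0\|y\|^2\ge\frac{13}{15}\eta d$. Thus
$$a\,\mathbb E_0\|y\|^2\ge\tfrac{13}{60}\min\{\omega,1\}\,\eta^2d\ge\Lambda'/5,$$
which is (A.5).

For $h=0$, the direction $\theta$ is uniform and independent of $\|y\|$. For general $h$, homogeneity shows that its density is proportional to $W(h(\theta))$, where
$$W(t)=\mathbb E_0\,e^{at\|y\|^2}.$$
Admissibility gives $0\le h\le1/2$ on $S^{k-1}$, and $W$ is finite and increasing on $[0,1/2]$. The function $\log W$ is convex, with slope at least $\Lambda'/5$ at zero by (A.5). Hence $W(t')\ge e^{(t'-t)\Lambda'/5}W(t)$. The claim follows from
$$\mathbb P(h(\theta)\le t)\le\frac{W(t)}{W(t')\,\sigma\{h\ge t'\}}.\qquad∎$$

### A.4 Proof of Proposition 4.2

**Lemma A.1 [Hidden region].** *Consider instances indexed by a random $u$, and a reference oracle independent of $u$. Suppose that:*

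1. *each fixed query receives an answer different from the reference answer with probability at most $\kappa$;*
2. *the target of instance $u$ gives mass at least $7/8$ to a set $H_u$;*
3. *each fixed point belongs to $H_u$ with probability at most $\kappa$.*

*Then any algorithm with budget $T$ and total variation error at most $1/4$ on all instances satisfies $(T+1)\kappa\ge5/8$.*

*Proof.* Fix the randomness of the algorithm and run it with the reference oracle, stopping after at most $T$ queries. Its queries and output do not depend on $u$. With probability at least $1-(T+1)\kappa$, instance $u$ gives the same answers and the output lies outside $H_u$. However, correctness requires the output to lie in $H_u$ with probability at least $7/8-1/4$. Averaging over the randomness of the algorithm proves the claim. ∎

Let $k=\lfloor\Lambda'/320\rfloor$, so that $k<d$. If $k<4$, the proposition is trivial. Otherwise, draw $u$ uniformly from $S^{k-1}$ and define
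$$h_u(y)=\frac12\Big(|\langle u,y\rangle|-\frac{\|y\|}2\Big)_+^2,\qquad H_u=\Big\{(y,w):|\langle u,y\rangle|>\frac{\|y\|}2\Big\}.$$

**Admissibility.** On $H_u$, write $\theta=y/\|y\|$, $t=|\langle u,\theta\rangle|$ and $v=\operatorname{sign}(\langle u,y\rangle)\,u-\theta/2$. Then $\|v\|^2=5/4-t\le3/4$, and
$$\nabla h_u=(t-\tfrac12)\|y\|\,v,\qquad\nabla^2h_u=vv^{\top}-\tfrac12(t-\tfrac12)(I-\theta\theta^{\top}). \tag{A.7}$$
The eigenvalues of this Hessian lie in $[-1/4,3/4]$. The gradient is continuous and vanishes outside $H_u$. It is therefore $3/4$-Lipschitz, and $h_u$ is admissible.

**The region is hidden.** Outside $H_u$, the values and gradients of $g_{h_u}$ agree with those of $g_0$. By (F3), a fixed point lies in $H_u$ with probability at most
$$\kappa=(3/4)^{(k-1)/2}\le e^{-(k-1)/7}.$$

**The region carries the mass.** On the cap $\|\theta-u\|\le1/\sqrt2$, we have $\langle u,\theta\rangle\ge3/4$, and hence $h_u(\theta)\ge1/32$. This cap has measure at least $4^{-k}$. Proposition 4.1 with $t=0$ and $t'=1/32$ gives
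$$m(H_u^c)\le4^ke^{-\Lambda'/160}\le(4/e^2)^k\le1/8.$$
Since $H_u$ is a cone, the same bound holds after projection onto the sphere.

Lemma A.1 now gives
$$T+1\ge\tfrac58e^{(k-1)/7}\ge\tfrac58e^{-2/7}e^{\Lambda'/2240}\ge\tfrac25e^{\Lambda'/2240}.\qquad∎$$

### A.5 Proof of Proposition 4.3

Here $R^2=\gamma d$.

**Upper bound.** Put $r^2=\frac d2\log\gamma$. Query an $r$-net of the sphere of size at most
$$(1+2R/r)^d\le(16\gamma/\log\gamma)^{d/2}.$$
Let $\underline g$ be the maximum of the tangent affine functions at these points. On the sphere, $0\le g-\underline g\le r^2/2$.

Rejection sampling from $e^{-\underline g}\sigma$ thus succeeds with probability at least $\gamma^{-d/4}$ per query. After $\lceil2\gamma^{d/4}\rceil$ trials, the failure probability is below $1/4$. The bound follows from $\sqrt\gamma\le\gamma/\log\gamma$.

**Lower bound.** We may assume $\gamma>32\log\gamma$, since the claim is otherwise trivial. In particular, $\gamma>16$. Put $r^2=32d\log\gamma<R^2$. For $u$ uniform on $S^{d-1}$, let
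$$g^u(x)=\frac14\|x\|^2-\frac{r^2}{16}\Big(1-\frac{\|x-Ru\|^2}{r^2}\Big)_+^2,\qquad H_u=\{x:\|x-Ru\|<r\}.$$
The subtracted bump is $C^1$, with Hessian eigenvalues in $[-1/4,1/2]$ on $H_u$. Hence $g^u$ is convex with $1$-Lipschitz gradient. It agrees with $\frac14\|x\|^2$ outside $H_u$.

On the cap $\|x-Ru\|\le r/2$, the bump is at least $r^2/32=d\log\gamma$. This cap has measure at least $(1+4R/r)^{-d}\ge\gamma^{-d/2}$. Therefore $m(H_u^c)\le\gamma^{-d/2}\le1/8$.

If $x\in H_u$, the angle between $x$ and $u$ is acute and has sine below $r/R$. By (F3), Lemma A.1 applies with $\kappa=\frac12(r/R)^{d-1}$. This gives the claim. ∎

### A.6 Proofs of Theorem 4.4 and Corollary 4.5

Let $\rho=\infty$. For $\gamma\le4$, we have $\Lambda=\Lambda'=d(\sqrt\gamma-1)_+^2$, which is within universal factors of $\Psi$. Also, $d+R\le3d$. Propositions 3.1 and 4.2 give both bounds.

For $\gamma\ge4$, we have $\Psi=d\log\gamma$, and Proposition 4.3 gives the upper bound. It also gives the lower bound when $\gamma\ge\gamma_0$, for a universal $\gamma_0$ beyond which $32\log\gamma\le\sqrt\gamma$. For $4\le\gamma\le\gamma_0$, use Proposition 4.2 with $\Lambda'=d$.

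Finally, $\Psi=O(\log d)$ if and only if $(\gamma-1)_+=O(\sqrt{(\log d)/d})$. This proves the theorem.

For the corollary, evenness implies that $b=0$ and that $\pi_\rho$ is the $z$-marginal of the solution of (P). The quantities $\omega$ and $R/\sqrt d$ are fixed, so $B=O(d)$. Moreover, $R\le\sqrt d$ exactly when $\rho\le\rho_c$. In that case $\Lambda=0$. Otherwise, both $\Lambda$ and $\Lambda'$ are of order $d$. Apply Propositions 3.1 and 4.2. ∎

### A.7 Proof of Proposition 5.1

The definition of accuracy is invariant under rescaling, so assume $\beta-\alpha=1$. Use $k,h_u,H_u,\kappa$ from Appendix A.4. The claim is again trivial if $k<4$. Let $\mathsf D_u$ and $\mathsf D_0$ be the denoisers for the potentials $\frac\alpha2\|x\|^2+g_{h_u}$ and $\frac\alpha2\|x\|^2+g_0$.

Fix $(\xi,\tau)$. Both posteriors are products in $(y,w)$, with the same $w$-factor. Let $\Pi_u$ and $\Pi_0$ be their $y$-factors. The law $\Pi_0$ is Gaussian, with second moment at most $\|\xi\|^2+d/\alpha$. The law $\Pi_u\propto e^{ah_u}\Pi_0$ is $a/4$-strongly log-concave, because $\nabla h_u$ is $3/4$-Lipschitz. By (F2) and (A.7),
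$$\|\mathsf D_u-\mathsf D_0\|^2\le W_2^2(\Pi_0,\Pi_u)\le16\,\mathbb E_{\Pi_0}\|\nabla h_u\|^2\le3\,\mathbb E_{\Pi_0}\big[\|y\|^2\mathbf 1_{H_u}\big].$$
The average of the right-hand side over $u$ is at most $3\kappa(\|\xi\|^2+d/\alpha)$.

Define $\widehat{\mathsf D}_u=\mathsf D_0$ wherever this meets the accuracy requirement, and $\widehat{\mathsf D}_u=\mathsf D_u$ elsewhere. This denoiser is $\zeta$-accurate. By Markov's inequality, it differs from $\mathsf D_0$ at a fixed query with probability at most $3\kappa/\zeta^2$. Applying Lemma A.1 with this value gives
$$T+1\ge\frac{\zeta^2}{3}\cdot\frac25e^{\Lambda'/2240}\ge\frac{\zeta^2}8e^{\Lambda'/2240}.\qquad∎$$

### A.8 Proof of Proposition 5.2

Rescaling changes $\epsilon$ by a fixed factor, and the test below is scale invariant. We may therefore work in normalized units.

**Admissibility.** Let $A$ be the adjacency matrix of $G$. Then
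$$\partial_iP_G=2y_i\sum_lA_{il}y_l^2,\qquad\partial_i\partial_jP_G=2\delta_{ij}\sum_lA_{il}y_l^2+4A_{ij}y_iy_j.$$
On the unit ball, we thus have $0\le P_G\le1/2$, $\|\nabla P_G\|\le2$ and $\|\nabla^2P_G\|\le6$.

On the unit sphere, the gradient and Hessian of $\|y\|^{-2}$ have norms $2$ and $6$. The product rule bounds the Hessian of $P_G/\|y\|^2$ by $6+8+3=17$ there. By homogeneity, the bound holds for all $y\ne0$, and the gradient extends continuously to zero. Hence $h_G$ is admissible.

**Reduction.** The theorem of Motzkin and Straus (1965), applied to $(y_i^2)_i$, states that
$$\max_{S^{k-1}}P_G=\frac12\Big(1-\frac1{\operatorname{cl}(G)}\Big),$$
where $\operatorname{cl}(G)$ is the clique number. To decide whether $\operatorname{cl}(G)\ge j$, for $2\le j\le k$, set
$$t_0=\frac12\Big(1-\frac1{j-1}\Big),\qquad d=k^{\lceil3/\lambda\rceil},\qquad\epsilon=\frac1{512k^2}.$$
Then $\Lambda'\ge d^{2\lambda}/9\ge k^6/9$. Run the sampler, let $\hat y$ be the first $k$ coordinates of its output, and accept if $P_G(\hat y)>t_0\|\hat y\|^4$. If $\operatorname{cl}(G)<j$, the test never accepts.

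Suppose that $\operatorname{cl}(G)\ge j$. Then $\max_{S^{k-1}} P_G\ge t_0+1/(2k^2)$. Hence $P_G\ge t_0+1/(4k^2)$ on a cap of radius $1/(8k^2)$. For an exact sample, Proposition 4.1 and (F3) give
$$\mathbb P\Big(P_G(\theta)\le t_0+\frac1{8k^2}\Big)\le(17k^2)^k\exp\Big(-\frac{\Lambda'}{680k^2}\Big).$$
This is at most $1/8$ for all sufficiently large $k$. Smaller graphs are handled by enumeration.

It remains to account for the numerical error. Given $\theta$, the weight $e^{-g_{h_G}}$ on the sphere increases with $\|y\|$. By (F4), $\|y\|$ stochastically dominates its counterpart under $\sigma$. One coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$. Since $R\ge\sqrt d$, it follows that $\mathbb P(\|y\|<1/8)\le1/8$.

Thus, with probability at least $1/2$, we have simultaneously
$$P_G(\theta)>t_0+\frac1{8k^2},\qquad\|y\|\ge\frac18,\qquad\|\hat y-y\|\le\epsilon.$$
On this event, the directions of $\hat y$ and $y$ differ by at most $16\epsilon$. The values of $P_G$ at these directions differ by at most $32\epsilon=1/(16k^2)$, so the test accepts. The sampler would therefore place CLIQUE in $\mathrm{RP}$. ∎
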